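# Harmful but Tractable: A Trichotomy for Equality Constraints in Warded Datalog+/-

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ontological query answering under warded tuple-generating dependencies (TGDs) is PTIME-complete in data complexity. Bellomarini and Sallinger stated that the bound survives the addition of *harmless* equality-generating dependencies (EGDs), and conjectured that such EGDs preserve decidability and complexity for every TGD fragment. We show that both statements fail: query answering is undecidable for a fixed set of linear TGDs and harmless EGDs.

We then determine what holds instead, for rules without negation. The syntactic criterion for harmlessness, *safe taintedness*, forbids every test on a position whose nulls the EGDs may change. After a necessary correction to the definition of these positions, we divide the tests into four kinds and classify the languages obtained by allowing any choice of kinds. If tests occur only in TGD atoms other than wards, query answering is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity. These *shielded* sets need not be harmless, and their TGDs and EGDs may trigger each other recursively over an infinite chase. Allowing tests in wards, or local tests in EGDs, makes the problem EXPTIME-complete in data complexity. The fourth kind makes it undecidable.

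## 1 Introduction

Ontological query answering asks whether a query $Q$ holds in all models of a database $D$ and a set $\Sigma$ of constraints. In Datalog$^\pm$, TGDs introduce unknown values, represented by labelled nulls, and EGDs identify them. Warded TGDs alone have polynomial data complexity [2, 8], whereas even simple combinations of TGDs and EGDs are undecidable [12].

Bellomarini and Sallinger [7] call a set of EGDs *harmless* when, roughly, the chase with the EGDs is a homomorphic image of the chase without them. Their main result [7, Theorem 5.3] states that query answering under warded TGDs and harmless EGDs is PTIME-complete in data complexity. We show that harmlessness is neither sufficient nor necessary for this bound. The following example illustrates the second point.

**Example 1.1.**

$$
\begin{aligned}
\mathit{company}(x)&\to\exists y\ \mathit{controls}(y,x),\mathit{company}(y) &&(\sigma_1)\\
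\mathit{company}(x)&\to\exists z\ \mathit{group}(x,z) &&(\sigma_2)\\
\mathit{controls}(y,x),\mathit{group}(x,z),\mathit{group}(y,z')&\to z=z' &&(\eta_1)\\
\mathit{stakes}(x,y,t),\mathit{group}(x,z),\mathit{group}(y,z)&\to \mathit{allied}(x,y),\mathit{controls}(x,t) &&(\sigma_3)
\end{aligned}
$$

*A company belongs to the group of its controller. If two members $x,y$ of one group together hold a majority of $t$, then $x$ controls $t$.* ∎

Let $D$ contain four companies $a,b,c,d$ and the facts $\mathit{controls}(a,b)$, $\mathit{stakes}(a,b,c)$ and $\mathit{stakes}(b,c,d)$. The EGD puts $a$ and $b$ in one group. Then $\sigma_3$ derives $\mathit{controls}(a,c)$, the EGD adds $c$ to the group, and $\sigma_3$ derives $\mathit{controls}(b,d)$. Without the EGD no $\mathit{allied}$ fact is derived, so the EGD is not harmless. The chase is infinite, and the number of alternations between $\eta_1$ and $\sigma_3$ can grow with the data. This set nevertheless belongs to our tractable class.

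A position is *tainted* if a syntactic analysis says that its nulls may be changed by an EGD. A *test* is a constant or a repeated variable at a tainted position of a rule body. In Example 1.1 the only tests are the two occurrences of $z$ in $\sigma_3$.

**Contribution.** All results concern rules without negation.

1. We prove that **harmlessness does not give decidability**, even for a fixed set with linear TGDs and a fixed query (Theorem 3.6). Thus [7, Theorem 5.3] is false as stated. The counterexample also passes the safe taintedness check of [7], so we correct the definition of taint. Even with this correction, the conjecture of [7] on other TGD fragments fails for sticky TGDs (Theorem 3.7).

2. We introduce **shielded sets** and prove that query answering for them is **PTIME-complete in data complexity** and **2EXPTIME-complete in combined complexity** (Theorems 5.4 and 6.3). They strictly extend the warded sets that are safely tainted in the corrected sense. They include Example 1.1, as well as Examples 4.1 and 4.6 of [7], which are presented there as harmful.

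3. We obtain a **trichotomy** for warded TGDs with EGDs (Theorem 3.3). It shows that no further kind of test can be allowed without leaving PTIME.

| Kinds of test allowed | Data complexity |
|---|---|
| None, or only tests in TGD atoms other than wards | PTIME-complete |
| Tests in wards or local tests in EGDs, but no tainted joins in EGDs | EXPTIME-complete |
| Tainted joins in EGDs | undecidable |

**Overview.** Section 2 fixes notation. Section 3 defines the tests, states the main theorem and proves undecidability. Section 4 shows how to reason about equalities along a tree decomposition. Section 5 gives the algorithm for shielded sets, Section 6 proves the remaining bounds, and Section 7 concludes.

## 2 Preliminaries

**Relational foundations.** An *instance* is a possibly infinite set of atoms over constants and nulls. A *database* is a finite instance without nulls. Distinct constants denote distinct values, and homomorphisms fix constants. A *match* of a conjunction $\phi$ in an instance $I$ is a homomorphism from $\phi$ to $I$.

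**Dependencies and queries.** A TGD has the form $\phi\to\exists\mathbf z\,\psi$. Its *frontier* consists of the variables shared by $\phi$ and $\psi$, and it is *linear* if $\phi$ is one atom. An EGD has the form $\phi\to x=y$, where $x,y$ are variables of $\phi$. Rules may contain constants. We write $\Sigma=\Sigma_T\cup\Sigma_E$ for a finite set of TGDs and EGDs.

For a Boolean conjunctive query (BCQ) $Q$, we write $D\cup\Sigma\models Q$ if $Q$ has a match in every instance that contains $D$ and satisfies $\Sigma$. Non-Boolean queries reduce to this case by storing the candidate answer in a fact. In *data complexity*, $\Sigma$ and $Q$ are fixed. We let $C$ be the set of constants of $D$, $\Sigma$ and $Q$, and assume that it is nonempty.

**The chase.** We use the oblivious chase, which applies each TGD once to each match of its body. An application is not repeated when an EGD renames its nulls. The chase fails if it equates distinct constants, and then there is no model. Otherwise its result is a *universal* model, that is, one that maps homomorphically to every model.

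Following [7, Definition 3.3], $\Sigma_E$ is *harmless* if the following hold for every $D$:

- if $\mathit{chase}(D,\Sigma)$ fails, then $\mathit{chase}(D,\Sigma_T)\not\models\Sigma_E$;
- otherwise, some homomorphism maps $\mathit{chase}(D,\Sigma_T)$ onto $\mathit{chase}(D,\Sigma)$.

The first condition always holds, since $\mathit{chase}(D,\Sigma_T)$ is a model of $\Sigma$ whenever it satisfies $\Sigma_E$.

**Wardedness.** The *affected* positions form the least set that contains the positions of existential variables, and contains the head positions of a frontier variable whenever it contains all its body positions. A body variable is *harmful* if all its body positions are affected, and *harmless* otherwise. A harmful frontier variable is *dangerous*.

A set of TGDs is *weakly frontier-guarded* if each rule with dangerous variables has a body atom, its *guard*, containing all of them. It is *warded* if, in addition, this atom shares only harmless variables with the rest of the body. The guard is then called the *ward*, and the other body atoms are *side atoms*. A rule without dangerous variables has only side atoms. Linear TGDs are warded. We call $\Sigma$ warded when $\Sigma_T$ is, and we use two known results about TGDs alone.

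- **(K1)** BCQ answering under warded TGDs is PTIME-complete in data complexity and EXPTIME-complete in combined complexity [2, 8].
- **(K2)** BCQ answering under weakly frontier-guarded TGDs is in EXPTIME in data complexity [5].

Constants in rules do not affect these bounds, since each can be replaced by a variable restricted to a singleton database relation.

**Passes.** For an instance $I$, let $\approx_I$ be the equivalence generated by the pairs $(h(x),h(y))$, where $\phi\to x=y$ is an EGD and $h$ is a match of $\phi$ in $I$. We say that $I$ *clashes* if two distinct constants are equivalent. Otherwise, one *pass* of the EGDs produces the quotient $\overline I=I/{\approx_I}$, in which the class of a constant is identified with that constant. The quotient may have new matches and need not satisfy the EGDs. The definition gives at once:

- **(P)** If $I$ maps homomorphically to an instance $M\models\Sigma_E$, then $I$ does not clash and $\overline I$ maps homomorphically to $M$.

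## 3 The Limits of Harmlessness

### 3.1 Prior Work

Separable EGDs [9] have no effect on query answers over satisfiable databases. Harmless EGDs [7] were introduced to let equalities contribute answers, and the polynomial bound for them is stated again in [6]. Our definitions and numbered references follow [7].

Scafoglieri [18] obtains logarithmic-space data complexity for linear TGDs with restricted two-atom EGDs, under an entity-resolution semantics. His TGDs do not interact with merges, and merges propagate acyclically. That setting is incomparable with ours.

Equalities are closed under transitivity, which relates our problem to path queries and transitive relations under guarded rules [1, 3]. Summarizing paths for each type of chase subtree is a technique of that literature, in particular of [3]. It does not apply directly here, because one equality step is defined by an arbitrary conjunction and may join terms that are far apart in the chase.

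We borrow several other ideas. The separation of a warded set into ground conditions and linear rules goes back to [2] and is developed in [13]. The reduction step in Lemma 5.2 is a form of piece-based rewriting [4]. Section 6.1 replaces joins by equality atoms, as in singularization [14], and the simulation of alternation by connectivity in Section 6.2 has a precedent in [3]. Reductions from word problems are classical for dependencies [12], and the counter-machine grid of Theorem 3.7 follows an idea from [16].

### 3.2 Tests and Shielded Sets

**Definition 3.1.** *The* tainted *positions of $\Sigma$ form the least set such that:*

1. *if an EGD equates a variable that is harmful in it, then all positions of that variable in the EGD are tainted;*
2. *if a dangerous or existential variable of a TGD has one tainted position in that TGD, then all its positions in the TGD are tainted.*

Every tainted position is affected. Definition 4.3 of [7] does not propagate taint between the occurrences of an existential variable. Theorem 3.6 will show that this propagation is needed.

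**Definition 3.2.** *An occurrence of a term at a tainted position of a rule body is a* test *if the term is a constant or a variable with another occurrence in that body. A test in a warded TGD is a* side test *or a* ward test, *according to its atom. A test in an EGD is a* tainted join *if its term is a variable that occurs in at least two atoms and only at tainted positions. The other tests in EGDs are* local tests. *A warded set is* shielded *if it has only side tests.*

Shieldedness can be checked in polynomial time. With Definition 3.1 in place, the safe taintedness condition of [7, Theorem 4.5] excludes all tests. If no existential variable is repeated, our tainted positions are among those of [7]. In that case every warded set that is safely tainted in the original sense is shielded.

Our main result is the following.

**Theorem 3.3.** *Fix any subset of the four kinds of test, and consider BCQ answering under the warded sets of TGDs and EGDs whose tests are all of these kinds.*

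1. *If at most side tests are allowed, the problem is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity.*
2. *If ward tests or local tests are allowed, but tainted joins are not, it is EXPTIME-complete in data complexity.*
3. *If tainted joins are allowed, it is undecidable for some fixed $\Sigma$ and $Q$.*

Part 1 follows from (K1) and Theorems 5.4 and 6.3. Part 2 follows from Theorems 6.1 and 6.2, and part 3 from Theorem 3.6.

We first record what the absence of tests provides. An instance is *well-sorted* if its nulls occur only at affected positions and no null occurs at both a tainted and an untainted position. We can then speak of tainted and untainted nulls. Every stage of $\mathit{chase}(D,\Sigma_T)$ is well-sorted, by induction: harmless variables receive constants, and the positions of a dangerous or existential variable are affected and either all tainted or all untainted.

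An equivalence on the terms of a well-sorted instance is *admissible* if it relates no two distinct constants and each untainted null is alone in its class.

**Lemma 3.4.** *Let $I$ be well-sorted and $\approx$ admissible.*

1. *If $\phi$ is a part of a rule body containing no test, then every match of $\phi$ in $I/{\approx}$ is the projection of a match in $I$.*
2. *A non-failing EGD step or a non-clashing pass on $I/{\approx}$ again yields a quotient of $I$ by an admissible equivalence.*

*Proof.* For (1), choose a preimage in $I$ of each matched atom. Constants and repeated variables of $\phi$ occur only at untainted positions. The terms chosen there are constants or untainted nulls, and two equivalent terms of this sort are equal. Hence the chosen atoms form a match.

For (2), an equated variable occurs at a non-affected position or at a tainted one. Its value is therefore never the class of an untainted null. ∎

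The first part of the next lemma is a corrected form of [7, Theorem 4.5].

**Lemma 3.5.** *If no TGD of $\Sigma$ contains a test, then $\Sigma_E$ is harmless. If $\Sigma$ has no tests at all and $I=\mathit{chase}(D,\Sigma_T)$ does not clash, then $\overline I$ is a universal model of $D\cup\Sigma$.*

*Proof.* Follow a non-failing run of $\mathit{chase}(D,\Sigma)$. We maintain a partial TGD chase $I'$ of $D$ and an admissible $\approx$ such that the current instance is $I'/{\approx}$. An EGD step only enlarges $\approx$, which stays admissible by Lemma 3.4(2). The match used in a TGD step lifts to $I'$ by Lemma 3.4(1). The lifted match has not been used, since its projection has not, and we apply it to $I'$.

In the limit, $I'$ maps onto $\mathit{chase}(D,\Sigma)$. The target satisfies $\Sigma_T$, so this homomorphism extends along the remaining TGD steps to $\mathit{chase}(D,\Sigma_T)$.

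For the second claim, every match of a rule body in $\overline I$ lifts to $I$. Thus $\overline I\models\Sigma$, and universality follows from (P). ∎

### 3.3 Undecidability Results

Harmlessness limits how EGDs trigger TGDs, but EGDs can still trigger one another.

**Theorem 3.6.** *There are a fixed set $\Sigma$ of linear TGDs and harmless EGDs and a fixed BCQ $Q$ for which $D\cup\Sigma\models Q$ is undecidable, even when $D\cup\Sigma$ is known to be satisfiable. All tests of $\Sigma$ are tainted joins, and $\Sigma$ is safely tainted under the original definition of [7].*

*Proof.* Fix a finite monoid presentation with alphabet $A$, relations $\ell_i=r_i$ between nonempty words, and undecidable word problem [17]. Regard the letters as constants. Let $\mathit{path}_w(x,y)$ abbreviate a path of $\mathit{succ}$ atoms from $x$ to $y$ labelled by $w$, with fresh inner variables. For all letters $a$ and all $i$, take:

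$$
\begin{aligned}
\mathit{node}(x)&\to\exists y\ \mathit{succ}(x,a,y),\mathit{node}(y)\\
\mathit{node}(x)&\to\exists z\ \mathit{val}(x,z),\mathit{copy}(x,z)\\
\mathit{path}_{\ell_i}(x,y),\mathit{path}_{r_i}(x,y'),\mathit{val}(y,u),\mathit{val}(y',u')&\to u=u' &&(\eta_i)\\
\mathit{copy}(x,v),\mathit{copy}(x',v),\mathit{succ}(x,s,y),\mathit{succ}(x',s,y'),\quad&\\
\mathit{val}(y,u),\mathit{val}(y',u')&\to u=u' &&(\eta)
\end{aligned}
$$

The tainted positions are $\mathit{val}[2]$ and $\mathit{copy}[2]$. The only tests are the occurrences of $v$ in $\eta$, so the EGDs are harmless by Lemma 3.5. Under the definition of [7], only $\mathit{val}[2]$ is tainted, and the set is safely tainted.

Given words $p,q$, let $D$ have a constant $c_w$ for every prefix $w$ of $p$ or $q$. It contains all facts $\mathit{node}(c_w)$ and $\mathit{succ}(c_w,a,c_{wa})$ over these constants, together with $\mathit{ask}(c_p,c_q)$. Let $Q$ be $\mathit{ask}(x,y),\mathit{val}(x,v),\mathit{val}(y,v)$.

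Extend $D$ to the full tree of words. Add a null for each monoid element, and let $\mathit{val}$ and $\mathit{copy}$ relate each word to the element that it represents. This is a model, and it satisfies $Q$ only if $p=q$ in the monoid.

Conversely, in any model we can choose successors so that $c_w$ is defined for all words $w$. Choose $v_w$ with $\mathit{val}(c_w,v_w)$ and $\mathit{copy}(c_w,v_w)$. By $\eta_i$ we have $v_{w\ell_i}=v_{wr_i}$. By $\eta$, the equality $v_w=v_{w'}$ implies $v_{wa}=v_{w'a}$. Hence $v_{w\ell_iw'}=v_{wr_iw'}$ for all $w,w'$. If $p=q$ in the monoid, then $v_p=v_q$ and $Q$ holds. ∎

Outside the warded fragment, even the exclusion of all tests is insufficient. TGDs in which no body repeats a variable are *sticky*, and BCQ answering under them is in $\mathrm{AC}_0$ in data complexity [10].

**Theorem 3.7.** *BCQ answering is undecidable for a fixed query and a fixed set of sticky TGDs and harmless EGDs that has no tests.*

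*Proof.* Take the TGDs

$$
\begin{aligned}
\mathit{num}(x)&\to\exists y\ \mathit{succ}(x,y),\mathit{num}(y)\\
\mathit{state}(q),\mathit{num}(x),\mathit{num}(y)&\to\exists z\ \mathit{conf}(q,x,y,z).
\end{aligned}
$$

The database contains $\mathit{num}(0)$ and the states and instructions of a deterministic two-counter machine. Increments of the first counter are expressed by

$$\mathit{inc}_1(q,q'),\mathit{conf}(q,x,y,z),\mathit{succ}(x,x'),\mathit{conf}(q',x',y,z')\to z=z'.$$

The EGD for decrements uses $\mathit{succ}(x',x)$. The EGD for the zero branch of an instruction omits the $\mathit{succ}$ atom and has $0$ in place of $x$ and $x'$. The second counter is treated symmetrically.

Only $\mathit{conf}[4]$ is tainted. There are no tests, and only nulls are equated. By Lemma 3.5, the query $\mathit{conf}(\mathit{start},0,0,z),\mathit{conf}(\mathit{halt},x,y,z)$ is entailed exactly when an undirected path of transitions joins the initial configuration to a halting one. By determinism, eventual halting is preserved in both directions along a transition. The query is therefore entailed exactly when the machine halts, which is undecidable [15]. ∎

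## 4 Equalities along a Tree

Throughout this section, $\Sigma_E$ is arbitrary and $I$ is an instance with a *tree decomposition*. This is a tree whose nodes $n$ carry sets of terms $B_n\supseteq C$, called *bags*. The terms of each atom lie in some bag, and the nodes whose bags contain a given term form a connected set.

### 4.1 Ports

We break each equality into steps that stay within a bag.

For an EGD $\eta:\phi\to x=y$, consider the graph on the variables of $\phi$ in which two variables are adjacent if they share an atom. A set $S$ of variables is a *cut* if it meets every path from $x$ to $y$, endpoints included. Supersets of cuts are cuts, and the empty set is a cut if there is no such path.

**Definition 4.1.** *A* port *is a pair $(\eta,g)$, where $g$ is the restriction to a cut of a match of $\phi$ in $I$, and the range of $g$ lies in a bag. Terms and ports are called* vertices. *An undirected* link *joins two ports $(\eta,g)$ and $(\eta,g')$ when $g\subseteq g'$. Links also join $(\eta,g)$ to $g(x)$ and to $g(y)$, whenever these are defined.*

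Let $V_n$ consist of $B_n$ and the ports whose range lies in $B_n$. Every link lies in some $V_n$. The nodes $n$ for which $V_n$ contains a given vertex are connected, because an intersection of subtrees is a subtree.

**Lemma 4.2.** *Two terms are connected by links if and only if they are $\approx_I$-equivalent.*

*Proof.* Let $h,h'$ be matches of $\phi$ that agree on a cut $S$. Let $X$ consist of the variables reachable from $x$ without meeting $S$, so $X=\emptyset$ if $x\in S$. Then $y\notin X$, and an atom with a variable in $X$ has all its variables in $X\cup S$. The map that equals $h$ on $X\cup S$ and $h'$ elsewhere is thus a match. It follows that $h(x)\approx_I h'(y)\approx_I h'(x)$.

We can therefore assign to each port the class of $h(x)$, for any match $h$ extending it. Linked vertices have the same class, which proves one direction.

For the other, let $h$ be a match. Take a tree path $n_0,\dots,n_r$ with $h(x)\in B_{n_0}$ and $h(y)\in B_{n_r}$, and put $S_i=h^{-1}(B_{n_i})$. Both $S_0$ and $S_r$ are cuts.

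Each $S_i\cap S_{i+1}$ is a cut as well. Indeed, deleting the edge $n_in_{i+1}$ splits the tree into two sides. A term outside $B_{n_i}\cap B_{n_{i+1}}$ occurs on only one side, and two such terms in a common atom occur on the same side. But $h(x)$ and $h(y)$ occur on opposite sides.

The restrictions of $h$ to $S_0,\ S_0\cap S_1,\ S_1,\dots,S_r$ now form a path of ports from $h(x)$ to $h(y)$. ∎

### 4.2 A Calculus for the Quotient

Fix $k\ge1$ and a pool of $kw$ variables, where $w$ is the maximal arity. A *pattern* is a set of at most $k$ constant-free atoms over this pool. There are two forms of *judgement*.

- The judgement $u\sim v$ is *true* if the vertices $u,v$ are connected.
- Let $A$ be a pattern and $\mu$ a partial map from its variables to vertices. The judgement $(A,\mu)$ is *true* if each atom of $A$ can be given a witness in $I$ with the same predicate, so that the terms witnessing the occurrences of any variable $x$ are connected to one another, and to $\mu(x)$ if it is defined.

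By Lemma 4.2, judgements $c\sim c'$ detect clashes. Judgements also express BCQs of at most $k$ atoms over $\overline I$: replace each constant by a variable that $\mu$ maps to it.

We use the following rules, all of which preserve truth.

- **(R1)** Infer $u\sim v$ if $u,v$ are equal or linked. From $u\sim v$ and $v\sim v'$, infer $u\sim v'$.
- **(R2)** Infer $(\emptyset,\emptyset)$. Infer $(\{\alpha\},\mu)$ if $\mu$ is total and $\mu(\alpha)\in I$.
- **(R3)** From $(A,\mu)$ and $(A',\mu')$, infer $(A\cup A',\mu\cup\mu')$, provided that $A,A'$ share no variable and $|A\cup A'|\le k$.
- **(R4)** From $(A,\mu)$ and $\mu(x)\sim v$, infer $(A,\mu[x\mapsto v])$.
- **(R5)** In $(A,\mu)$, identify two variables with the same $\mu$-value, or restrict $\mu$.

Choose any root for the tree. Let $(J_n)$ be the least family with the following properties. Each $J_n$ is a set of judgements over $V_n$ and is closed under the rule instances that mention only vertices of $V_n$. It also contains every judgement over $V_n$ that belongs to $J_m$ for a child $m$ of $n$.

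**Lemma 4.3.** *The set $J_{\mathit{root}}$ consists exactly of the true judgements over $V_{\mathit{root}}$.*

*Proof.* Only completeness needs proof. A true judgement depends on finitely many atoms and links, so we may restrict attention to a finite subtree containing the root. We show by induction from the leaves that $J_n$ contains every judgement over $V_n$ that is true using only the atoms and links in the subtree of $n$.

Divide this material into *parts*. The subtree of each child is a part, and each atom or link within $V_n$ is a part by itself. A vertex common to two parts lies in $V_n$. A vertex of $V_n$ in the part of a child $m$ lies in $V_m$.

A path between vertices of $V_n$ splits into segments, each within one part and with both ends in $V_n$. The induction hypothesis and (R1) therefore give all required judgements $u\sim v$.

Now consider $(A,\mu)$. Choose witnesses, and assign each atom of $A$ to a part containing its witness. Split the variables into copies, so that two occurrences of a variable receive the same copy exactly when they belong to the same part and their witnessing terms are connected inside that part. The pool is large enough, since $A$ has at most $kw$ occurrences. One copy of each variable keeps its name.

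Suppose that $\mu(x)$ is defined or that $x$ has several copies. From the term of a copy, follow a path towards $\mu(x)$ or towards the term of another copy. This path meets $V_n$. In the first case it ends there. In the second, a path avoiding $V_n$ would stay within one part, and the two copies would coincide. Up to its first vertex in $V_n$, the path stays in the part of the copy. Map the copy to that vertex.

Each part now has a judgement over $V_n$ that is true within the part. It belongs to $J_n$ by the induction hypothesis, or by (R2) and (R5). Combine these judgements by (R3). The vertices assigned to the copies of $x$ are connected, so (R4) moves them to one vertex, which we take to be $\mu(x)$ when this is defined. Finally, (R5) restores $(A,\mu)$. ∎

## 5 Conjunctive Query Answering with Shielded EGDs

Let $\Sigma$ be warded, and let $k\ge1$ bound the number of atoms in $Q$ and in each rule body.

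Write a TGD as $\sigma:\alpha,\beta\to\exists\mathbf z\,\psi$, with ward $\alpha$ and side atoms $\beta$. If there is no ward, let $\alpha$ be a nullary atom that is added to $D$. Given a map $g$ from the harmless variables of $\sigma$ to $C$, the *instantiation* $(\sigma,g)$ is the linear rule

$$g(\alpha)\to\exists\mathbf z\ g(\psi).$$

Its *condition* is the BCQ $g(\beta)$. By wardedness, the condition shares no variable with the rule. Hence an instance that satisfies $\sigma$ and the condition also satisfies the instantiation.

### 5.1 Types in the Chase of Instantiated Rules

For a set $L$ of instantiations, let $I_L$ be the Skolem chase of $D$ under $L$. A *firing* $(\rho,\mathbf t)$ applies $\rho\in L$ with frontier values $\mathbf t$ and uses the null $f_{\rho,z}(\mathbf t)$ for each existential variable $z$. The instance $I_L$ is a universal model of $D\cup L$. It is well-sorted with respect to $\Sigma$, by the same induction as before. Our goal is to evaluate queries over the possibly infinite quotient $\overline{I_L}$.

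The *nodes* are a root and the firings that occur in this chase and create nulls. For a non-root node $n=(\rho,\mathbf t)$, let $H_n$ be its instantiated head, and let $B_n$ consist of $C$ and the terms of $H_n$. The root has bag $C$.

The nulls $f_{\rho,z}(\mathbf t)$ are *born* at $n$. Their nesting depth, which we call the *depth* of $n$, exceeds that of all other terms of $B_n$. The *predecessors* of $n$ are the nodes at which the nulls of $\mathbf t$ are born.

A node $n$ *owns* a nonempty set of nulls if the set lies in $B_n$ and has a member born at $n$. There is at most one owner, since the deepest members of the set must be born there. The root owns the empty set. The owner of an atom or tuple is the owner of its nulls.

**Lemma 5.1.**

1. *Every atom of $I_L$, and every set of nulls within a bag, has an owner. Taking the owner of $\mathbf t$ as the parent of $(\rho,\mathbf t)$ gives a tree decomposition of $I_L$.*
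2. *Let a non-root node $n$ own $a\in I_L$, let $M\models L$, and let $h$ be a homomorphism from $H_n$ to $M$. Then $h(a)\in M$.*

*Proof.* For (1), use induction along the chase. Consider a firing on an atom whose nulls lie in $B_m$. If the rule has no existential variable, the nulls of its head also lie in $B_m$. Otherwise the firing is a node $n$. A set of nulls in $B_n$ then either contains one born at $n$ or lies in $B_m$, so it has an owner.

A parent has smaller depth than its child, with the root at depth $0$. Its bag contains all terms of the child's bag that are not born at the child. Thus the nodes containing a null form a subtree rooted at its place of birth.

For (2), let $\nu$ be a null of $a$ born at $n$. By linearity there is a derivation $a_0,\dots,a_r=a$ with $a_0\in D$, in which each atom is produced by a firing on the previous one. Let $a_j$ be the last atom in this derivation produced by the firing $n$. Then $a_j\in H_n$.

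Working backwards from $a_r$, we see that every later firing has $\nu$ among its frontier values. The nulls that it creates are therefore deeper than $\nu$ and lie outside $B_n$. Starting from $h$, we can now map $a_j,\dots,a_r$ in turn to $M$, always in agreement with $h$ on $B_n$. At each step we keep the images of the frontier values and choose witnesses in $M$ for the created nulls. All terms of $a$ lie in $B_n$, so $h(a)\in M$. ∎

Whether a partial match is a port can depend on atoms arbitrarily far above a node. The next lemma shows that boundedly many firings determine the answer. Let $\mathit{Anc}(n)$ be the set of nodes reachable from $n$ in at most $k$ predecessor steps, including $n$. For the root, put $\mathit{Anc}(n)=\emptyset$. Define

$$D_n=D\cup\bigcup_{m\in\mathit{Anc}(n)}H_m.$$

**Lemma 5.2.** *Let $\phi$ have at most $k$ atoms and constants only from $C$, and let $g$ be a partial map from its variables to $B_n$. Then $g$ extends to a match in $I_L$ if and only if $D_n\cup L\models g(\phi)$, where the nulls of $D_n$ are treated as fresh constants.*

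*Proof.* The instance $I_L$ contains $D_n$ and satisfies $L$, which gives one direction. For the other, let $M\supseteq D_n$ satisfy $L$. We show that every $F\subseteq I_L$ with $|F|\le k$ maps to $M$ by a homomorphism fixing $B_n$. We use induction on the sum of the times at which the atoms of $F$ first appear in the chase.

Let $P$ be the set of nodes at which the nulls of $B_n$ are born. Call a non-root node $m\notin P$ *removable* if it owns an atom of $F$ and owns every atom of $F$ containing a null born at $m$.

*Case 1: some $m$ is removable.* Let $b$ be the atom on which $m$ first fires. Obtain $F'$ by replacing all atoms of $F$ owned by $m$ with $b$. Since $b$ appears before every null born at $m$, the induction hypothesis gives a homomorphism $h$ from $F'$ to $M$ fixing $B_n$.

The frontier values of $m$ occur in $b$, whereas the nulls born at $m$ occur neither in $F'$ nor in $B_n$. As $M\models L$, we can extend $h$ to these nulls so that $h(H_m)\subseteq M$. By Lemma 5.1(2), $h(F)\subseteq M$.

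*Case 2: no node is removable.* Let $m\notin P$ be a non-root owner of an atom of $F$. Some null born at $m$ occurs in an atom of $F$ with a different owner $m'$. Then $m$ is a predecessor of $m'$, and $m'$ is deeper. There are at most $k$ owners, so repeating this step reaches $P$ within $k-1$ steps. Each member of $P$ is $n$ or a predecessor of $n$.

All non-root owners thus belong to $\mathit{Anc}(n)$, and their atoms lie in $M$ by Lemma 5.1(2). Atoms owned by the root are ground and lie in $M$ by universality. Hence $F\subseteq M$. ∎

**Lemma 5.3.** *Given $L$, one can decide whether $I_L$ clashes and, if it does not, whether $\overline{I_L}$ satisfies a given BCQ with at most $k$ atoms and constants from $C$. This takes polynomial time for fixed $\Sigma$ and $Q$, and doubly exponential time in general. No restriction on $\Sigma_E$ is needed.*

*Proof.* The *type* of $n$ lists the nodes of $\mathit{Anc}(n)$, with $n$ marked. Each is recorded by its rule, its frontier values and the nulls born at it. Nulls are treated as plain names, and types are taken up to renaming them.

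The type determines $D_n$. By Lemma 5.2, entailment checks over $D_n\cup L$ then determine:

- the atoms of $I_L$ within $B_n$;
- the ports and links within $V_n$;
- the children of $n$.

For the last item, the children are the pairs $(\rho,\mathbf t)$ such that $\rho\in L$ has an existential variable, $n$ owns $\mathbf t$, and the body of $\rho$ has a match with frontier values $\mathbf t$.

Every predecessor of a child $m$ is $n$ or a predecessor of $n$. Hence $\mathit{Anc}(m)\subseteq\{m\}\cup\mathit{Anc}(n)$. The nulls born at $m$ are deeper than all nulls in the type of $n$, so they receive new names. We can thus compute the type of each child, together with the vertices that it shares with $n$.

Generate all types in this way, starting from the root. The conditions defining $J_n$ refer only to the information just computed. By induction on the stages of the least fixpoint, $J_n$ depends only on the type of $n$, up to renaming. We compute this fixpoint with one set for each type and apply Lemma 4.3.

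For the running time, let $s\ge k$ be the size of $\Sigma$ and $Q$. A type has at most $N=(s+1)^k$ entries and $sN$ nulls. An entry is a TGD with an assignment to at most $s$ variables, so there are at most

$$(|C|+sN)^{O(sN)}$$

types. For each type, the number of vertices, judgements, children and entailment checks is at most $(|C|+s)^{\mathrm{poly}(s)}$. The total is polynomial for fixed $s$ and doubly exponential in general.

To perform an entailment check, store each $(\sigma,g)\in L$ as a fact $\mathit{inst}_\sigma(g(\mathbf u))$, where $\mathbf u$ lists the harmless variables of $\sigma$. Replace $L$ by the rules $\alpha,\mathit{inst}_\sigma(\mathbf u)\to\exists\mathbf z\,\psi$. These are warded and depend only on $\Sigma$. By (K1), the check takes polynomial time for fixed $s$. In general its input has exponential size, and it takes doubly exponential time. ∎

### 5.2 The Reasoning Algorithm

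In a shielded set, equalities influence the TGDs only through the conditions of instantiations. For fixed $\Sigma$ there are polynomially many of these.

**Algorithm.**

1. Set $L=\emptyset$.
2. If $I_L$ clashes, answer *yes*, since there is no model.
3. Add to $L$ all instantiations whose conditions hold in $\overline{I_L}$. If $L$ has grown, return to step 2.
4. Answer *yes* if $\overline{I_L}\models Q$, and *no* otherwise.

**Theorem 5.4.** *BCQ answering under shielded sets is in PTIME in data complexity and in 2EXPTIME in combined complexity.*

*Proof.* There are at most $s|C|^s$ instantiations, so Lemma 5.3 gives the time bounds.

*Positive answers.* We claim that every model $M$ of $D\cup\Sigma$ satisfies the current set $L$. This holds initially. If $M\models L$, then $I_L$ maps to $M$. By (P), $I_L$ does not clash and $\overline{I_L}$ maps to $M$. Hence $M$ satisfies the conditions found in step 3, and therefore the corresponding instantiations. This proves the claim, and it also shows that positive answers in steps 2 and 4 are correct.

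*Negative answers.* It suffices to show that $\overline{I_L}\models\Sigma$ when step 4 is reached. The equivalence $\approx_{I_L}$ is admissible by Lemma 3.4(2). EGD bodies have no tests, so their matches lift to $I_L$, and the EGDs hold in $\overline{I_L}$.

Let $h$ match the body $\alpha,\beta$ of a TGD $\sigma$ in $\overline{I_L}$. Its restriction $g$ to the harmless variables takes values in $C$. The condition $g(\beta)$ holds, so $(\sigma,g)\in L$.

The ward has no tests, so its match lifts to a match $h'$ in $I_L$. A harmless variable $u$ has an occurrence at a non-affected position, so any occurrence at a tainted position would be a test. Thus $u$ can occur in the ward only at untainted positions, and admissibility gives $h'(u)=g(u)$. Consequently $(\sigma,g)$ fires on $h'(\alpha)$. Projecting its head to $\overline{I_L}$ supplies the atoms required by $\sigma$. ∎

The algorithm also recovers a semantic form of the claim in [7]. Call $\Sigma$ *one-pass* if, for all $D$ and $Q$, we have $D\cup\Sigma\models Q$ exactly when $I=\mathit{chase}(D,\Sigma_T)$ clashes or $\overline I\models Q$. Sets that are separable in the sense of [7] are one-pass, and so are sets without tests.

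**Corollary 5.5.** *The bounds of Theorem 5.4 hold for all warded one-pass sets, whatever tests they contain.*

*Proof.* The time analysis and the argument for positive answers did not use shieldedness. Suppose that the answer is negative. The final $I_L$ satisfies $\Sigma_T$, because a condition that holds in $I_L$ also holds in $\overline{I_L}$. Hence $I=\mathit{chase}(D,\Sigma_T)$ maps to $I_L$, and this map sends $\approx_I$ into $\approx_{I_L}$. Therefore $I$ does not clash and $\overline I\not\models Q$. ∎

Theorem 6.2 will show that two passes already allow EXPTIME-hardness.

## 6 The Price of Further Tests

### 6.1 Ward Tests and Local Tests

Without tainted joins, EGDs can be compiled away, even when the TGDs are only weakly frontier-guarded.

**Theorem 6.1.** *If $\Sigma_T$ is weakly frontier-guarded and no EGD has a tainted join, then BCQ answering under $\Sigma$ is in EXPTIME in data complexity.*

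*Proof.* We construct weakly frontier-guarded TGDs $\Sigma^*$, depending only on $\Sigma$ and $Q$, that run the calculus of Section 4. The result then follows from (K2). As before, $k$ bounds the sizes of $Q$ and the rule bodies. Patterns range over the original schema.

*Making tests explicit.* In each EGD body $\phi$, choose a *main* occurrence of every variable. Choose it at a non-affected position if possible, and otherwise at an untainted position if possible. For each test that is not a main occurrence, replace its term $t$ by a fresh variable $t'$ and add the atom $\mathit{eq}(t',t)$. Call the result $\phi^\circ$. When $\mathit{eq}$ is the identity, the modified EGD is equivalent to the original. In this proof, ports, links and $\approx_I$ refer to the modified EGDs.

*Encoding judgements.* A vertex is described by its sort, which is either "term" or an EGD with a cut, and by a tuple of terms. We encode a judgement as an atom whose arguments list these tuples. Its predicate records the form of the judgement, the sorts of its vertices and, for $(A,\mu)$, the pattern $A$ and the domain of $\mu$. Finitely many predicates suffice. We take $\mathit{eq}$ as the predicate for $\sim$ between terms. We write $\mathit{holds}_\phi(\mathbf x)$ for the atom expressing that $\phi$ has a match in the quotient with the given values for $\mathbf x$.

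*The translation.* Let $D^*$ extend $D$ with $\mathit{dom}(c)$ for all $c\in C$, and with $\mathit{neq}(c,c')$ for all distinct $c,c'\in C$. For a tuple, $\mathit{dom}(\mathbf u)$ denotes a conjunction. The set $\Sigma^*$ contains the following rules.

1. For each TGD $\sigma:\phi\to\exists\mathbf z\,\psi$, with harmless frontier variables $\mathbf u$ and dangerous variables $\mathbf x$, take
$$\alpha^\flat,\ \mathit{dom}(\mathbf u),\ \mathit{holds}_\phi(\mathbf u,\mathbf x)\to\exists\mathbf z\ \psi,\ \mathit{bag}_\sigma(\mathbf x,\mathbf z).$$
Here $\alpha^\flat$ is the guard with one occurrence of each dangerous variable kept and all other arguments replaced by distinct fresh variables. It is omitted when $\mathbf x$ is empty.

2. For each arity $r$ needed below, take $\mathit{dom}(\mathbf u)\to\mathit{near}_r(\mathbf u)$ and $\mathit{bag}_\sigma(\mathbf v),\mathit{dom}(\mathbf u)\to\mathit{near}_r(\mathbf t)$. Here $|\mathbf u|=r$, and $\mathbf t$ ranges over all $r$-tuples of variables from $\mathbf v,\mathbf u$.

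3. For each modified EGD $\eta$ and each cut $S$, take $\phi^\circ,\mathit{near}(S)\to\mathit{port}_{\eta,S}(S)$.

4. Take (R1)–(R5) for every choice of patterns and sorts. Their side conditions are expressed by $\mathit{port}$ atoms, original atoms and repeated variables. Add to each body a $\mathit{near}$ atom containing all arguments of the head.

5. Take $\mathit{eq}(x,y),\mathit{neq}(x,y)\to\mathit{goal}$ and $\mathit{holds}_Q\to\mathit{goal}$.

In each rule, the frontier variables that are not restricted by $\mathit{dom}$ occur together in one body atom. Thus $\Sigma^*$ is weakly frontier-guarded. We claim that $D\cup\Sigma\models Q$ if and only if $D^*\cup\Sigma^*\models\mathit{goal}$.

*From a countermodel of $\Sigma$.* Let $M\models D\cup\Sigma$ and $M\not\models Q$. Use the decomposition with a single bag. Add $D^*$, interpret $\mathit{eq}$ as the identity, and let the $\mathit{bag}$ and $\mathit{near}$ predicates hold of all tuples. Add the atoms for all ports and all true judgements. By Lemma 4.2, distinct terms are not connected, so this agrees with the interpretation of $\mathit{eq}$. The result satisfies $\Sigma^*$ and does not contain $\mathit{goal}$.

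*From a countermodel of $\Sigma^*$.* Suppose that $I=\mathit{chase}(D^*,\Sigma^*)$ does not contain $\mathit{goal}$. Take a root with bag $C$ and a node for each application of a rule (1). The bag of this node consists of $C$ and the arguments of its $\mathit{bag}_\sigma$ atom. Its parent is the application that first produced the image of $\alpha^\flat$, or the root if that image is in $D$ or absent.

This is a tree decomposition of $I$, and $\mathit{near}$ holds exactly of the tuples within a bag. The $\mathit{port}$ atoms therefore encode exactly the ports. All encoded judgements are true. Conversely, every true judgement over some $V_n$ is encoded in $I$, by Lemma 4.3 with $n$ as the root. In particular, $\mathit{eq}$ holds between equivalent terms in a common bag.

Let $I_0$ be the restriction of $I$ to the original schema. It is well-sorted for $\Sigma$, since rules (1) copy nulls only between positions of the same dangerous variable. The equivalence $\approx_I$ is admissible for $I_0$. Indeed, a clash would derive $\mathit{goal}$, and the main occurrence of an equated variable is at a non-affected or a tainted position. Put $M=I_0/{\approx_I}$. By rule (5), $M\not\models Q$.

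Consider a match of a TGD body in $M$. Its harmless variables receive constants. Choose values for its dangerous variables from a preimage of the guard. These values and the constants lie in one bag, so the corresponding $\mathit{holds}_\phi$ atom is in $I$. Rule (1) fires and supplies the head.

Finally, consider a match of an original EGD body $\phi$ in $M$, and choose preimages of its atoms. As in Lemma 3.4(1), they give a match of $\phi^\circ$ without its $\mathit{eq}$ atoms. For each atom $\mathit{eq}(t',t)$, the two values are equivalent. They also share a bag, as follows.

- If $t$ is a constant, it lies in every bag.
- If the main occurrence of $t$ is untainted, its value is a constant or an untainted null. It is equivalent to a term at a tainted position, so it must be a constant.
- Otherwise $t$ occurs only at tainted positions. As there is no tainted join, both values come from one atom.

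Thus $\phi^\circ$ is matched in $I$, and the two equated terms have the same class. Hence $M\models D\cup\Sigma$. ∎

### 6.2 Lower Bounds

Both lower bounds use one simulation of alternation. They differ in how configurations are stored.

**Machines.** Consider an alternating Turing machine on a circular tape of $N\ge3$ cells, initially blank. A configuration is a word in $\Delta^N$ in which exactly one symbol also carries the state. Each state has a kind, which is $\wedge$, $\vee$ or $\mathit{acc}$. Each configuration has two successors. Each symbol of a successor is determined by the symbols in the same cell and its two neighbours.

The accepting configurations form the least set containing those of kind $\mathit{acc}$, those of kind $\wedge$ with two accepting successors, and those of kind $\vee$ with at least one. With the machine as part of the input, acceptance is EXPTIME-hard for $N$ in unary, and 2EXPTIME-hard for $N=2^n$ with $n$ in unary [11].

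**Records.** A *record* is a term storing two words of $\Delta^N$, its tracks $0$ and $1$. Each reduction will provide:

- a conjunction $\mathit{read}(c,d,i,a)$, saying that track $d$ of record $c$ has symbol $a$ at address $i$;
- a database record $c_0$ with the initial configuration on both tracks;
- rules that turn each atom $\mathit{job}(c,d,u,v)$ into atoms $\mathit{try}(c,d,u,v,c')$, where each $c'$ is a record and every pair of words is stored by some such $c'$.

The database contains $\mathit{init}(c_0)$. It lists the kinds of state-carrying symbols in $\mathit{kind}$. It contains $\mathit{rule}(a,b,e,b_0,b_1)$ when the window $abe$ yields $b_0$ and $b_1$ in the two successors. On addresses, $\mathit{next}$ is the successor relation, $\mathit{last}$ holds of $N-1$, and $\mathit{succ}$ is the cyclic successor relation.

**The network.** We use the following TGDs.

$$
\begin{aligned}
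\mathit{init}(c)&\to\exists u,v\ \mathit{job}(c,0,u,v),\mathit{top}(u,v)\\
\mathit{try}(c,d,u,v,c')&\to\exists m,u_0,v_0,u_1,v_1\ \mathit{chain}(c,d,c',0,u,m),\\
&\qquad \mathit{job}(c',0,u_0,v_0),\mathit{job}(c',1,u_1,v_1),G\\
\mathit{chain}(c,d,c',i,p,m),\mathit{next}(i,j)&\to\exists p'\ \mathit{switch}(c,d,c',i,p,p'),\mathit{chain}(c,d,c',j,p',m)\\
\mathit{chain}(c,d,c',i,p,m),\mathit{last}(i)&\to\mathit{switch}(c,d,c',i,p,m)
\end{aligned}
$$

Here $G$ consists of the atoms $\mathit{gate}(c,d,\kappa,p,p')$ for the triples $(\kappa,p,p')$ in the list

$$
\begin{gathered}
(\mathit{acc},u,v),\qquad(\wedge,m,u_0),\ (\wedge,v_0,u_1),\ (\wedge,v_1,v),\\
(\vee,m,u_0),\ (\vee,v_0,v),\ (\vee,m,u_1),\ (\vee,v_1,v).
\end{gathered}
$$

The EGDs are

$$
\begin{aligned}
\mathit{gate}(c,d,\kappa,p,p'),\mathit{read}(c,d,i,a),\mathit{kind}(a,\kappa)&\to p=p'\\[3pt]
\mathit{switch}(c,d,c',i,p,p'),\mathit{succ}(h,i),\mathit{succ}(i,j),\mathit{rule}(a,b,e,b_0,b_1),\quad&\\
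\mathit{read}(c,d,h,a),\mathit{read}(c,d,i,b),\mathit{read}(c,d,j,e),\quad&\\
\mathit{read}(c',0,i,b_0),\mathit{read}(c',1,i,b_1)&\to p=p'.
\end{aligned}
$$

The query is $\mathit{top}(x,x)$.

Call the nulls created by these four TGDs *terminals*. Regard a gate or switch as an edge between its two terminals when its EGD applies, with $\mathit{read}$ interpreted as intended. The *network* of a job consists of $u$, $v$ and all terminals and edges generated from that job. It meets the rest of the graph only in $u$ and $v$. The portions generated by different $\mathit{try}$ atoms of the job also meet only in $u$ and $v$.

**Claim.** *If track $d$ of $c$ is a configuration, then $u$ and $v$ are connected in the network of $\mathit{job}(c,d,u,v)$ exactly when this configuration is accepting.*

*Proof.* Suppose that it is accepting, and use induction on the definition of acceptance. Choose $c'$ storing its two successors. All switches are then edges and connect $u$ to $m$. Kind $\mathit{acc}$ joins $u$ to $v$ directly. Between $m$ and $v$, kind $\wedge$ puts the two new jobs in series, and kind $\vee$ puts them in parallel. The induction hypothesis gives a path.

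Conversely, use induction on the length of a simple path from $u$ to $v$. The path lies in the portion generated by one $\mathit{try}$ atom. Unless the kind is $\mathit{acc}$, it begins by crossing all $N$ switches, so $c'$ stores the two correct successors. It then crosses the networks of both new jobs if the kind is $\wedge$, and of one if the kind is $\vee$. These subpaths are shorter, so the required successors are accepting. ∎

**Theorem 6.2.** *BCQ answering is EXPTIME-hard for a fixed query and a fixed warded set in each of the following cases.*

1. *The set has only local tests. Moreover, its EGDs are harmless, and for every database two passes over the TGD chase give a clash or a universal model.*
2. *The set has a single ward test and no other tests.*

*Proof.* Let $N$ be unary, and use constants as addresses. Besides the address relations, the database contains $\mathit{step}(i,i+1)$ for $0\le i<N$ and $\mathit{end}(N)$. It lists the symbols in $\mathit{sym}$, the track–address pairs in $\mathit{slot}$, and the pairs of distinct addresses in $\mathit{neq}$. It stores $c_0$ by facts $\mathit{cell}(c_0,d,i,a)$. Let $\mathit{read}$ be $\mathit{cell}$, and add:

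$$
\begin{aligned}
\mathit{job}(c,d,u,v)&\to\mathit{fill}(c,d,u,v,0,c)\\
\mathit{fill}(c,d,u,v,i,y),\mathit{step}(i,j),\mathit{sym}(a_0),\mathit{sym}(a_1)&\to\exists y'\ \mathit{fill}(c,d,u,v,j,y'),\mathit{prev}(y',i,y),\\
&\qquad\mathit{put}(y',0,i,a_0),\mathit{put}(y',1,i,a_1)\\
\mathit{fill}(c,d,u,v,i,y),\mathit{end}(i)&\to\mathit{try}(c,d,u,v,y)\\
\mathit{prev}(y',i,y),\mathit{slot}(d,j)&\to\exists z\ \mathit{cell}(y',d,j,z)\\
\mathit{put}(y,d,i,a),\mathit{cell}(y,d,i,z)&\to z=a\\
\mathit{prev}(y',i,y),\mathit{neq}(i,j),\mathit{cell}(y,d,j,z),\mathit{cell}(y',d,j,z')&\to z=z'
\end{aligned}
$$

The complete set is fixed and warded. Its tainted positions are $\mathit{cell}[4]$ and the positions holding terminals. Its only tests are the symbol variables in the $\mathit{read}$ atoms. These also occur in $\mathit{kind}$ or $\mathit{rule}$, so the tests are local. The EGDs are harmless by Lemma 3.5.

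On any database, a test asks only whether a term at $\mathit{cell}[4]$ equals a constant. Nulls at this position occur nowhere else and are equated only by the last two EGDs, which have no tests. Unless there is a clash, the first pass therefore settles all tests, and the second enforces all remaining equalities. The result satisfies the TGDs by Lemma 3.4 and is universal by (P).

On the database of the reduction, each $y'$ is a copy of $y$ with address $i$ overwritten. The first pass equates every cell null with exactly its intended symbol, so the records behave as required. The network EGDs equate only terminals, and no clash occurs. By the Claim, the query is entailed exactly when the machine accepts.

For (2), make $\mathit{read}$ a predicate defined by $\mathit{cell}(c,d,i,a),\mathit{sym}(a)\to\mathit{read}(c,d,i,a)$. The answers on these databases do not change. The position $\mathit{read}[4]$ is not affected, so the only remaining test is $a$ in the ward of this rule. ∎

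**Theorem 6.3.** *BCQ answering is 2EXPTIME-hard in combined complexity for sets of linear TGDs and EGDs without tests.*

*Proof.* Let $N=2^n$, and write addresses as $n$-tuples of bits. A TGD that increments an address can be written as $n$ rules. The $l$-th rule has the pattern $\mathbf b\,0\,1^{n-l}$ in its body and $\mathbf b\,1\,0^{n-l}$ in its head, where $\mathbf b$ is a tuple of $l-1$ variables. This removes $\mathit{next}$ from the network rules, and the constant tuple $1^n$ removes $\mathit{last}$. In the same way, the linear rules $\mathit{succ}(h,i)\to\mathit{succ}(i,i+1)$ generate $\mathit{succ}$ from the fact $\mathit{succ}(1^n,0^n)$.

A record is now the root of a binary tree of height $n$. With fresh inner variables for each use, $\mathit{read}(c,d,i,a)$ is

$$\mathit{edge}(c,i_1,y_1),\dots,\mathit{edge}(y_{n-1},i_n,y_n),\mathit{leaf}(y_n,d,a).$$

By sharing the blank subtrees, we store $c_0$ in $O(n)$ facts.

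Other records are built from the leaves upwards. For $0\le l\le n$ and $a_0,a_1\in\Delta$, let $T_l$ consist of $\mathit{leaf}(y_n,0,a_0)$, $\mathit{leaf}(y_n,1,a_1)$, and the atoms $\mathit{edge}(y_{r-1},0,s_r)$ and $\mathit{edge}(y_{r-1},1,y_r)$ for $l<r\le n$. Write $\mathbf s=s_1,\dots,s_n$. For all $a_0,a_1$ and $1\le l\le n$, add:

$$
\begin{aligned}
\mathit{job}(c,d,u,v)&\to\mathit{fill}(c,d,u,v,0^n,0^n)\\
\mathit{fill}(c,d,u,v,\mathbf b\,0\,1^{n-l},\mathbf s)&\to\exists y_l,\dots,y_n\ T_l,\ \mathit{fill}(c,d,u,v,\mathbf b\,1\,0^{n-l},\mathbf s[s_l:=y_l])\\
\mathit{fill}(c,d,u,v,1^n,\mathbf s)&\to\exists y_0,\dots,y_n\ T_0,\ \mathit{try}(c,d,u,v,y_0)
\end{aligned}
$$

A sequence of these applications chooses one pair of symbols for each address. It maintains the following invariant. At address $i$, whenever $i_r=1$, the term $s_r$ is the root of a tree of height $n-r$ storing the choices for the addresses with prefix $i_1\cdots i_{r-1}0$.

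Indeed, the invariant makes each new $y_r$ the root for the prefix $i_1\cdots i_r$. After the increment, $y_l$ is the required value of $s_l$, the earlier bits are unchanged, and the later bits are zero. A null receives outgoing edges only when it is created, so different sequences do not interfere. Thus $y_0$ is a record, and every pair of words occurs.

The construction has polynomial size, and all its TGDs are linear. Only positions holding terminals are tainted, and there are no tests. Only nulls are equated, so there is no clash. Lemma 3.5 and the Claim complete the reduction. ∎

This completes the proof of Theorem 3.3. By (K1), Theorem 6.3 also shows that EGDs strictly increase the combined complexity of warded reasoning, even in the absence of tests.

## 7 Conclusion

Harmlessness does not guarantee decidable query answering. The polynomial bound for Warded Datalog$^\pm$ does hold for one-pass sets and for shielded sets, and the latter allow equalities to feed back into the TGDs. Among the languages defined by our four kinds of test, the shielded language is the largest with polynomial data complexity. Ward tests and local tests each raise the complexity to EXPTIME, and tainted joins make the problem undecidable.

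The classification concerns languages, so an individual set outside the shielded language may still be tractable. In particular, Example 1.1 of [7] has a tainted join under Definition 3.1 and is not covered by our syntactic upper bounds. It remains open which restricted tainted joins can be added to shielded sets. We also leave open the exact combined complexity of the languages in Theorem 3.3(2).
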